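# Boundary Sampling and Uniform Consistency of Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares estimator of a multidimensional convex function converges in the interior of its domain, but not at the boundary. The known remedies change the estimator. This paper asks instead how many extra observations, placed where, make the unmodified estimator uniformly consistent. For every convex body the answer is, up to a power of $\log n$, the number of vertices of the convex hull of the $n$ original design points. We find the exact threshold in the two extreme cases. On a polytope in $\mathbb R^d$ it is $(\log n)^{d-1}$, and a face of dimension $k$ has its own threshold $(\log n)^{d-k-1}$. On a smooth body it is $n^{(d-1)/(d+1)}\log n$, and it is attained by replicating the vertices of the hull.

*Subject classifications:* nonparametric regression; convex functions; design of experiments; uniform consistency; random polytopes.

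## 1. Introduction

Consider observations
$$Y_i=f(X_i)+\nu_i, \tag{1}$$
where $f$ is a convex function on a convex body $K\subset\mathbb R^d$ and the noise $\nu_i$ has mean zero. Let $\hat g_n$ be the convex function fitted by least squares. Lim and Glynn (2012) and Seijo and Sen (2011) proved that $\hat g_n$ converges to $f$ uniformly on compact subsets of the interior of $K$. Convergence fails at the boundary; see Ghosal and Sen (2017) for an interval and Liao et al. (2024) for a cube.

When the data come from a simulation, the analyst can order more runs at points of her choosing. It is then natural to ask how much extra sampling removes the boundary error.

The question is suggested by §4 of Lim and Glynn (2012), where it is asserted that uniform convergence on $[0,1]^d$ holds if a fixed fraction of the sample is placed at each vertex. For $d\ge2$ this assertion needs correction. Only the endpoints of an edge are sampled, so their estimator is affine along the edge. For $f(x)=|x|^2$, its maximal error is therefore at least $1/8$. (The gap in the argument is that a bounded convex function need not be Lipschitz up to the boundary.) Thus the vertices are not enough. It turns out, however, that a fixed fraction is far more than is needed.

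The mechanism is as follows. A positive error near the boundary can be fitted by bending the function upward, at no cost to the other original observations. Each such error pushes on the fitted values at the added points, and the added observations must outweigh all of these pushes together. The number of pushes is of the order of the number of vertices of the convex hull of the design. Our main task is to show that the remaining observations, which are far more numerous, do not push appreciably harder.

Our results relate to earlier work as follows:

1. The closest positive result is that of Liao et al. (2024), who prove uniform consistency on a cube for estimators with constrained subgradients, including that of Mazumder et al. (2019). They need a valid bound on the subgradients of $f$. We use no constraint or penalty, and $f$ need only be continuous and convex.

2. The negative results cited above concern designs with no added boundary observations. Our lower bounds on the total sampling effort hold for every placement of the added points.

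3. Han and Wellner (2016) showed that polytopes and smooth bodies have different $L^2$ minimax rates. Kur et al. (2024) and Cheng and Zhang (2026) give sharp $L^2$ results for least squares. Such bounds do not control the error at a boundary point.

4. Our main tool (Proposition 3) is a deterministic inequality, obtained by discarding the supporting planes of $\hat g_n$ that pass too high above one point. Cheng and Zhang (2026) also discard supporting planes, and raise planes at isolated positive errors as we do in Step 8, in their study of $L^2$ risk.

Section 2 states the results and §3 proves them. Section 4 treats weighted least squares and nondecreasing convex functions.

## 2. The Main Results

Let $d\ge2$, let $K$ be a convex body with volume $|K|=1$, and let $f$ be continuous and convex on $K$. We call $X_1,\dots,X_n$ the *base points*. An *augmentation* is a list of further points $X_{n+1},\dots,X_{n+m}$ in $K$, with repetitions allowed. It may depend on the base points and on auxiliary randomization, but not on the responses. It has *budget* $m_n$ if $m\le m_n$. We use the following assumptions.

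**A1.** The base points are i.i.d. with law $P$, whose density on $K$ is bounded away from $0$ and $\infty$.

**A2.** Model (1) holds for $i\le n+m$. Given all design points, the $\nu_i$ are independent with laws $\Pi(\cdot\mid X_i)$ of mean zero.

**A3.** There are $c_0\in(0,1)$ and a random variable $Z\ge1$ with $\mathbb EZ^2<\infty$ such that, for all $x$ and $t$,
$$\Pi(|\nu|>t\mid x)\le\mathbb P(Z>t),\qquad \Pi(\nu>c_0\mid x)\ge c_0 .$$

**A4.** $\mathbb E\exp(tZ)<\infty$ for some $t>0$.

In particular, A2 and A3 hold for any nondegenerate i.i.d. noise with mean zero and finite variance.

Let $\mathcal H$ be the convex hull of all design points. Minimizing $\sum_{i\le n+m}(Y_i-g(X_i))^2$ over convex $g$ determines the fitted values. Following Lim and Glynn (2012), let $\hat g_n$ be the largest convex function taking these values. It is a maximum of finitely many affine functions on $\mathcal H$, and is infinite elsewhere. We call a sequence of augmentations *uniformly consistent* if
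$$\sup_{x\in\mathcal H}|\hat g_n(x)-f(x)|\to0\quad\text{in probability.}$$
Our negative results use only the errors at design points, so they apply to any interpolation of the fitted values.

A *cap* of $K$ is its intersection with a closed half-space. Let $K(\epsilon)$ be the union of all caps of volume at most $\epsilon$, and put
$$N_n=n\,|K(1/n)|.$$
Call $K$ *smooth* if its boundary is $C^2$ with positive Gaussian curvature. It is known that
$$c(\log n)^{d-1}\le N_n\le Cn^{(d-1)/(d+1)}, \tag{2}$$
that polytopes attain the lower order, and that smooth bodies attain the upper order. Moreover, the convex hull of $n$ uniform points misses an expected volume of order $N_n/n$, and its expected number of vertices is of order $N_n$. See Bárány and Larman (1988) and Bárány (2008).

**THEOREM 1.** *Assume* A1–A3, *and let $K$ be any convex body.*

(a) *If augmentations with budgets $m_n$ are uniformly consistent, then $m_n/N_n\to\infty$.*

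(b) *Under* A4, *there are uniformly consistent augmentations with budgets $N_n(\log n)^p$, where $p$ depends only on $d$. They are constructed from $K$ and the base points alone.*

For polytopes we can remove the logarithmic gap and say which faces need observations. A *face design* draws $n_F$ independent uniform points from each proper face $F$ of $K$. At a vertex, this means $n_F$ replications. Call $a\in K$ a *knot* if $(a,f(a))$ is an extreme point of the epigraph of $f$. Call a proper face *active* if its relative interior contains a knot. Vertices are always active, and every proper face is active when $f$ is strictly convex.

**THEOREM 2.** *Assume* A1–A3. *Let $K$ be a polytope, and consider a face design with all $n_F=O(n)$.*

(a) *The design is uniformly consistent, with $\mathcal H=K$ for large $n$, if*
$$n_F/(\log n)^{d-1-\dim F}\to\infty\quad\text{for every active face }F. \tag{3}$$

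(b) *Suppose that, for some $\theta<1/d$, every proper face of positive dimension has $n_F\le n^\theta$. Then* (3) *is also necessary.*

*In particular, by* (a) *and Theorem* 1(a), *budgets $m_n$ permit uniform consistency if and only if $m_n/(\log n)^{d-1}\to\infty$.*

For a strictly convex function on $[0,1]^3$, the thresholds are thus $(\log n)^2$ at a vertex, $\log n$ on an edge, and $1$ on a facet. Sampling only the vertices can succeed precisely when $f$ has no other boundary knots.

On a smooth body, an additional logarithm is unavoidable.

**THEOREM 3.** *Assume* A1–A4, *and let $K$ be smooth.*

(a) *Adding $r_n$ replications at each vertex of $\operatorname{conv}(X_1,\dots,X_n)$ is uniformly consistent if and only if $r_n/\log n\to\infty$.*

(b) *Budgets $m_n$ permit uniform consistency if and only if*
$$m_n\big/\big(n^{(d-1)/(d+1)}\log n\big)\to\infty .$$

We do not determine the exact logarithmic factor for other bodies.

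## 3. Proofs of Theorems 1, 2, and 3

Steps 1–3 are common to the three sufficiency proofs, which are completed in Steps 4–7. Step 8 proves necessity.

Write $L=\log n$, $\alpha=1/(d+2)$, $q=2/\alpha$, and $e=\hat g_n-f$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. Because the fitted values are a projection onto a convex cone,
$$\sum_i\big(\nu_i-e(X_i)\big)\big(G(X_i)-\hat g_n(X_i)\big)\le0 \tag{4}$$
for every finite convex function $G$ on $\mathcal H$.

*Step 1. Bound the fluctuations of the data over convex sets.* For a collection of observations, put $\mu_n=\sum\delta_{X_i}$ and $\xi=\sum\nu_i\delta_{X_i}$. Given a finite reference measure $\mu$, define
$$D(A)=\sup_{B\text{ convex}}\big\{|\xi(A\cap B)|+|(\mu_n-\mu)(A\cap B)|\big\},$$
where all sets are Borel. Then $D$ is subadditive over disjoint unions, and
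$$D(A\cap B)\le D(A),\qquad D(A\setminus B)\le2D(A)\qquad\text{for convex }B. \tag{5}$$
As in Kur et al. (2019), $D$ controls sums of bounded convex functions through the identity
$$\Theta-g=\int_{-\Theta}^{\Theta}I(g\le s)\,ds,\qquad |g|\le\Theta. \tag{6}$$

A *sample on $E$* means either the base sample (with $E=K$, $P_E=P$, $n_E=n$), or $n_E$ independent points from the uniform law $P_E$ on a compact convex set $E$ of dimension $j\le d$. We write $D_E$ for the corresponding $D$, with reference measure $\mu_E=n_EP_E$.

**PROPOSITION 1.** *The following hold with constants independent of $E$.*

(a) *If $Q\subset E$ is convex and $\mu_E(Q)\le\omega$, then $D_E(Q)\le\Lambda_Q+\Lambda_Q^{1/q}\omega^{1-1/q}$ for a random variable $\Lambda_Q\geq 0$ satisfying*
$$\mathbb E\Lambda_Q\le C\,\mathbb E\big[Z^2\min(\omega/Z,\,Z/\omega)\big].$$

(b) *Under* A4, *if $n_E\le n$, then with probability at least $1-n^{-2}$,*
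$$D_E(Q)\le C\big(L+L^\alpha\mu_E(Q)^{1-\alpha}\big)\quad\text{for all convex }Q\subset E. \tag{7}$$

PROOF. If $\omega<1$, part (a) holds with $\Lambda_Q=\omega+\sum_{X_i\in Q}(1+|\nu_i|)$. Suppose that $\omega\ge1$. We may assume that $\mu_E(Q)>0$.

By John's theorem, $Q$ lies in a parallelotope of comparable volume. Cut it into $J^j$ congruent boxes $R$, where $J=\lceil\omega^\alpha\rceil$. Each box has $\mu_E(Q\cap R)\le C\omega/J^j$, and at most $CJ^{j-1}$ boxes meet both a given convex set and its complement. Let $U_i$ be the vector with one block $(\nu_i,|\nu_i|,1)I(X_i\in Q\cap R)$ for each $R$, and put $\Sigma=\sum_i(U_i-\mathbb EU_i)$. Treating the boxes inside $B$ and those cut by $B$ separately gives
$$D_E(Q)\le C\omega^{1-\alpha}+\|\Sigma\|_1. \tag{8}$$

Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ is the centered sum of the $U_iI(|\nu_i|\le\omega)$. Then
$$\mathbb E\|\Sigma''\|_1\le C\omega\,\mathbb E[ZI(Z>\omega)],\qquad \mathbb E\|\Sigma'\|_1\le C(J^j\omega)^{1/2}\le C\omega^{1-\alpha}.$$
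The Hoffmann-Jørgensen inequality (Ledoux and Talagrand 1991, Theorem 6.20) gives $\mathbb E\|\sum W_i\|^q\le C_q\{(\mathbb E\|\sum W_i\|)^q+\sum\mathbb E\|W_i\|^q\}$ for independent centered vectors in any normed space. Hence
$$\mathbb E\|\Sigma'\|_1^q\le C\big(\omega^{q-2}+\omega\,\mathbb E\min(Z,\omega)^q\big).$$
Take $\Lambda_Q=\|\Sigma''\|_1+\omega^{1-q}(C\omega^{1-\alpha}+\|\Sigma'\|_1)^q$. Each of $\omega ZI(Z>\omega)$, $\omega^{-1}$, and $\omega^{2-q}\min(Z,\omega)^q$ is at most $Z^2\min(\omega/Z,Z/\omega)$. This proves (a).

For (b), apply Bernstein's inequality to the inner product of $\Sigma$ with each of the $2^{3J^j}$ sign vectors. With probability at least $1-\exp(-u)$,
$$\|\Sigma\|_1\le C\big(\sqrt{\omega(J^j+u)}+J^j+u\big).$$
By (8) with $u=CL$, the bound (7) holds simultaneously on any fixed family of $n^C$ convex sets.

It remains to find a family that suffices. Normalize $E$ affinely so that it lies between concentric balls of radii $1$ and $j$. The convex hull $Q'$ of the cubes of the grid $n^{-1}\mathbb Z^j$ that meet $Q$ has volume at most $|Q|+C/n$. A simplex of maximal volume in $Q'$ can be chosen with grid vertices, and its dilation by $j+2$ about its centroid contains $Q'$. There are at most $n^C$ such dilated simplices, and this one has $\mu_E$-measure at most $C(\mu_E(Q)+1)$. Now use (5). □

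*Step 2. Reduce the problem to an upper bound on the boundary.*

**PROPOSITION 2.** *Consider an augmentation with budget $o(n)$, a face design with all $n_F=O(n)$, or the design of Theorem* 3(a). *Then $\inf_{\mathcal H}e\ge-o_P(1)$, and $e\to0$ in probability uniformly on compact subsets of the interior of $K$. If also $\sup_{\partial\mathcal H}e\le o_P(1)$, the design is uniformly consistent.*

PROOF. Taking $G=f$ in (4) gives
$$\tfrac12\sum_ie(X_i)^2\le\sum_i\big(\nu_ie(X_i)-\tfrac12e(X_i)^2\big). \tag{9}$$
We first show that the right side is at most $o_P(n)$.

Let $\bar g$ be $\hat g_n$ clipped to $[-\tau,\tau]$, where $\tau\ge2\max|f|$. The $i$th term is at most $\nu_i(\bar g-f)(X_i)+\nu_i^2I(|\nu_i|>\tau/4)$. Since $\bar g$ has convex sublevel sets, (6) shows that a sample on $E$ contributes at most
$$4\tau D_E(E)+\sum\nu_i^2I(|\nu_i|>\tau/4).$$
If $n_E=O(n)$, then $D_E(E)=o_P(n)$ by Proposition 1(a). Letting $\tau\to\infty$ handles the base sample and face designs.

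An augmentation with budget $o(n)$ contributes at most $\sum_{i>n}\nu_i^2=o_P(n)$.

A set of $r$ replications with mean noise $\bar\nu$ contributes at most $r\bar\nu^2$, which has bounded conditional expectation. The expected number of vertices of the base hull is $n\,\mathbb P(X_n\notin\operatorname{conv}(X_1,\dots,X_{n-1}))$. By A1, the base sample contains a binomial subsample of uniform points, so this is $O(n^{(d-1)/(d+1)})$ by the facts following (2). Hence $\sum_ie(X_i)^2=o_P(n)$ in all three cases.

Write $\mathbb B$ for a Euclidean ball, and assume that $\mathbb B(0,R)\subset K$. Fix a small $\rho>0$, and call a base point *good* if $|e|\le\rho$ there. With high probability, every ball of radius $\rho R/(2d)$ in $K$ contains a good point. Below, $o_\rho(1)$ denotes a deterministic quantity that vanishes as $\rho\to0$.

If $\mathbb B(z,\rho R)\subset K$, each orthant at $z$ contains a good point of this ball. Thus $z$ lies in their convex hull, and $e(z)\le o_\rho(1)$ by uniform continuity of $f$. This applies throughout $(1-\rho)K$.

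Given $x\in\mathcal H$, choose a good point $y$ within $\rho R/2$ of $(1-\rho)x$. Then $z=2y-x$ satisfies $\mathbb B(z,\rho R)\subset K$. The inequality $\hat g_n(x)\ge2\hat g_n(y)-\hat g_n(z)$ gives $e(x)\ge-o_\rho(1)$.

Finally, each point of $\mathcal H\setminus(1-\rho)K$ lies between $(1-\rho)y$ and $y$ for some $y\in\partial\mathcal H$. Convexity gives the last assertion. □

*Step 3. Show that a large error at a point forces some half-space containing it to have little mass.* Fix $a\in\mathcal H$, and let $S$ be the convex set obtained by deleting from $\mathcal H$ the facets that do not contain $a$. An *$a$-set* is the intersection of $S$ with a nonempty finite union of closed half-spaces, each containing $a$.

Put $\pi_\lambda x=a+\lambda(x-a)$. Let $\mu$ be a finite measure on $S$ such that, for some $\kappa\in(0,1]$,
$$\mu(\pi_\lambda B)\ge\kappa\lambda^d\mu(B),\qquad B\subset S,\quad0<\lambda\le1. \tag{10}$$
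Define $D$ using $\mu$ and all observations in $S$. In our applications, $\mu$ is the restriction to $S$ of $nP$, plus multiples of the uniform laws on faces of $\mathcal H$ that contain $a$. Then (10) holds with $\kappa$ depending only on the bounds in A1.

**PROPOSITION 3.** *Fix $\epsilon\in(0,1]$ and put $\delta=\kappa2^{-d-4}\epsilon$. Suppose that $\Delta=e(a)\ge\epsilon$, that $e\le\Delta$ at every vertex of $\mathcal H$, and that $e\ge-\delta$ on $\mathcal H$.*

(a) *If $0<\beta<1$ and $D(V)\le\Lambda+\Lambda^\beta\mu(V)^{1-\beta}$ for all $a$-sets $V$, then some $a$-set has $\mu(V)\le C\Lambda$.*

(b) *If $\Lambda\ge1$, $\mu(S)\le2n$, and $D(V)\le\Lambda+C_1L^{-d-2}\mu(V)$ for all $a$-sets $V$, then, provided $n\ge C$, some $a$-set has $\mu(V)\le CL^{d+1}\Lambda$.*

*Here $C$ depends only on $d,\epsilon,\kappa,\max|f|$, and $\beta$ or $C_1$.*

PROOF. Put $\Theta=\max|f|+1+\Delta$. Then $|\hat g_n|\le\Theta$ on $\mathcal H$, and $\Theta\le A\Delta$ with $A=1+(\max|f|+1)/\epsilon$.

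Write $\hat g_n$ as the maximum of a finite family $\mathcal L$ of affine functions. For $t\in[1/2,3/4]$, define
$$\mathcal L_t=\{\ell\in\mathcal L:\ell(a)>f(a)+t\Delta\},\qquad V_t=S\cap\bigcup_{\ell\in\mathcal L_t}\{\ell\ge-\Theta\}.$$
Each $V_t$ is an $a$-set. Let $G_t$ be the supremum of all affine $\ell$ satisfying $\ell\le\hat g_n$ on $\mathcal H$ and $\ell(a)\le f(a)+t\Delta$. Then $-\Theta\le G_t\le\hat g_n$. Put $v=\hat g_n-G_t$.

The function $v$ vanishes outside $V_t$. Indeed, let $\ell\in\mathcal L$ satisfy $\ell(x)=\hat g_n(x)$. If $x\notin S$, there is an affine $b\ge0$ on $\mathcal H$ with $b(x)=0<b(a)$. For large $M$, the function $\ell-Mb$ is admissible in the definition of $G_t$, so $v(x)=0$. If $\ell\notin\mathcal L_t$, then $\ell$ itself is admissible. Thus $v(x)>0$ implies that $\ell\in\mathcal L_t$ and $x\in V_t$.

By (4), $\int ve\,d\mu_n\le\int v\,d\xi$. Expand $v$ and $e$ by (6), and note that intersections of sublevel sets are convex. This gives
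$$\int ve\,d\mu\le(4\Theta+16\Theta^2)D(V_t). \tag{11}$$

We next bound the left side from below. Suppose that $v(x)>0$, take $\ell$ as above, and let $x'=(x+a)/2$. Then
$$\hat g_n(x')\ge\ell(x')\ge\tfrac12\big(\hat g_n(x)+f(a)+t\Delta\big),\qquad G_t(x')\le\tfrac12\big(G_t(x)+f(a)+t\Delta\big).$$
Hence $v(x')\ge v(x)/2$, and convexity of $f$ gives $e(x')+\delta\ge\Delta/4$. Applying (10) to the level sets of the nonnegative function $v(e+\delta)$ yields
$$\int v(e+\delta)\,d\mu\ge\kappa2^{-d-3}\Delta\int v\,d\mu .$$
By the choice of $\delta$,
$$\int ve\,d\mu\ge\kappa2^{-d-4}\Delta\int v\,d\mu. \tag{12}$$

Now let $t<t+\gamma\le3/4$ and $y\in V_{t+\gamma}$. Choose $\ell\in\mathcal L_{t+\gamma}$ with $\ell(y)\ge-\Theta$. For $\lambda=\gamma/(8A)$,
$$v(\pi_\lambda y)\ge\ell(\pi_\lambda y)-G_t(\pi_\lambda y)\ge(1-\lambda)\gamma\Delta-2\lambda\Theta\ge\gamma\Delta/2.$$
So (10) gives $\int v\,d\mu\ge c\gamma^{d+1}\Delta\,\mu(V_{t+\gamma})$. Writing $W(t)=\mu(V_t)$, we obtain from (11) and (12) that
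$$W(t+\gamma)\le C\gamma^{-d-1}D(V_t). \tag{13}$$

Part (a) follows by an iteration familiar from elliptic regularity theory (Giaquinta 1983). With $\sigma=(d+1)/\beta$, Young's inequality turns (13) into
$$W(t+\gamma)\le2^{-\sigma-1}W(t)+C\gamma^{-\sigma}\Lambda.$$
Apply this along $t_i=1/2+2^{-i-2}$. For every $k$,
$$W(3/4)\le2^{-(\sigma+1)k}\mu(S)+C\Lambda\sum_{i<k}2^{-(\sigma+1)i}2^{\sigma(i+3)}.$$
Letting $k\to\infty$ proves (a).

For (b), take $\gamma=1/(4\lceil L\rceil)$. For large $n$, (13) gives $W(t+\gamma)\le W(t)/3+CL^{d+1}\Lambda$. Iterate $\lceil L\rceil$ times, starting from $W(1/2)\le2n$. □

We use the proposition in the same way in all three cases. We choose a finite set of *test points* on $\partial\mathcal H$, containing all vertices, such that $e\le\epsilon$ at the test points implies $e\le2\epsilon$ on $\partial\mathcal H$. If some test point has $e>\epsilon$, we apply Proposition 3 at a test point $a$ that maximizes $e$, and derive a contradiction. Proposition 2 supplies both the hypothesis $e\ge-\delta$ and the final conclusion.

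*Step 4. Prove Theorem 2(a).* Triangulate $\partial K$ so finely that $f$ varies by at most $\epsilon$ on each simplex. For each vertex $x$ of the triangulation, $(x,f(x))$ is a convex combination of extreme points of the epigraph (Rockafellar 1970, Theorem 18.5). The corresponding knots lie on $\partial K$, and $e(x)$ is at most the largest of their errors. Take these knots, together with the vertices of $K$, as test points. This set does not depend on $n$.

Fix a test point $a$, lying in the relative interior of an active face $F$. Let $\mu=\sum_{E\supseteq F}\mu_E$, where the sum runs over faces with $n_E\geq 1$ and includes $E=K$. Since $F$ contains a relative ball centered at $a$, every $a$-set satisfies
$$\mu(V)\ge cn_F. \tag{14}$$

We partition each $E$ into convex cells $Q$ with weights $\omega_Q\ge\mu_E(Q)$. The face $F$ is a single cell of weight $n_F$. For $E\ne F$, put $s=\dim E-\dim F$. The tangent cone of $E$ at $a$ is the sum of the linear space parallel to $F$ and a pointed cone of dimension $s$. Triangulate the pointed cone. In each simplicial cone, write points as
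$$a+z+\sum_{i=1}^sy_iu_i,\qquad z\parallel F,\quad y_i\ge0,$$
with the generators $u_i$ scaled so that $y_i\le1$ at such points of $E$. The cells are the subsets of $E$ given by $2^{-k_i-1}<y_i\le2^{-k_i}$, for integers $k_i\ge0$. They cover $E$ up to a null set, and we may take $\omega_Q=Cn_E2^{-\sum k_i}$.

We claim that every $a$-set satisfies
$$\sum_{Q\cap V\ne\emptyset}\omega_Q\le C\mu(V). \tag{15}$$
The cell $F$ is covered by (14). Suppose that a half-space containing $a$ meets another cell $Q$ at the point with coordinates $(z,y)$. It then contains the point $(\lambda z,\lambda y)$ for every $\lambda\in(0,1)$, and hence half of the centrally symmetric set
$$\{(z',y'):|z'-\lambda z|\le\lambda,\ |y_i'-\lambda y_i|\le\lambda y_i/2\text{ for all }i\}.$$
For a fixed small $\lambda$, this set lies in $E\cap S$ and has $\mu_E$-measure at least $c\omega_Q$. Choose one such set for each cell of $E$ that meets $V$. A point belongs to at most $3^s$ of them, which proves (15).

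The complement of $V$ in $S$ is convex. Thus (5), Proposition 1(a), Hölder's inequality, and (15) give
$$D(V)\le2\sum_{Q\cap V\ne\emptyset}D_E(Q)\le\Lambda+\Lambda^{1/q}\mu(V)^{1-1/q},$$
where $\Lambda=C\sum_Q\Lambda_Q$ is summed over all cells.

At most $C(1+i)^{s-1}$ cells of $E$ have weight $\omega_i=Cn_E2^{-i}$. Uniformly in $Z\ge1$, summing two geometric tails gives
$$\sum_{i\ge0}(1+i)^{s-1}\min(\omega_i/Z,Z/\omega_i)\le C(1+\log n_E)^{s-1}. \tag{16}$$
Therefore $\mathbb E\Lambda\le CL^{d-1-\dim F}$. If $a$ is the maximizing test point and $e(a)>\epsilon$, Proposition 3(a) and (14) imply $n_F\le C\Lambda$. By (3) and Markov's inequality, this has probability tending to zero. □

*Step 5. Prove sufficiency in Theorem 3.* Write a cap as $\Gamma=\{x\in K:b(x)\le h\}$, where $b$ is affine with $\min_Kb=0$. Put $\Gamma^\lambda=\{x\in K:b(x)\le\lambda h\}$. Dilation about a zero of $b$ shows that, in any convex body,
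$$|\Gamma^\lambda|\le\lambda^d|\Gamma|,\qquad\lambda\ge1. \tag{17}$$

Let $x_u$ be the boundary point with outer unit normal $u$, and let $b_u(x)=\langle u,x_u-x\rangle$. Smoothness gives $|x-x_u|^2\le Cb_u(x)$ on $K$, and $|u-u'|\le C|x_u-x_{u'}|$. If $b_u(a)$, $b_{u'}(a)$, and $b_{u'}(x)$ are all at most $h$, it follows that $|u-u'|$ and $|a-x|$ are at most $C\sqrt h$. Hence
$$b_u(x)=b_u(a)+b_{u'}(x)-b_{u'}(a)+\langle u-u',a-x\rangle\le Ch.$$
Consequently, a finite union of caps containing $a$ lies in $\Gamma^C$, where $\Gamma$ is the deepest of them.

With high probability, (7) holds for the base sample. By Bernstein's inequality, we may also assume that at every vertex the replication noises have a sum of magnitude at most $C(\sqrt{r_nL}+L)$.

By (7), a convex set containing no base point has volume at most $CL/n$. Each facet of $\mathcal H$ bounds a cap whose interior is such a set, so the facet diameters tend to zero uniformly. We may therefore use the vertices of $\mathcal H$ as test points.

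For a vertex $a$, take $\mu=nP|_S+r_n\delta_a$. No other vertex belongs to $S$. Given an $a$-set $V$, choose $\Gamma$ as above and put $k=nP(\Gamma)$. Then
$$D_K(V)\le2D_K(\Gamma^C)\le C(L+L^\alpha k^{1-\alpha}).$$
Since $\Gamma\setminus\mathcal H$ contains no base point, (5) gives $k\le\mu(V)+2D_K(\Gamma^C)$. Hence $k\le C(\mu(V)+L)$. Also $r_n\le\mu(V)$. Adding the replication noise, we obtain
$$D(V)\le C\big(L+L^\alpha\mu(V)^{1-\alpha}\big).$$
Proposition 3(a) would now give $r_n\le CL$, contrary to $r_n/L\to\infty$.

For part (b), choose $r_n$ with $r_n/L\to\infty$ and $r_nn^{(d-1)/(d+1)}=o(m_n)$. The vertex count in Step 2 shows that the budget is respected with high probability. Otherwise, add nothing. □

*Step 6. Cover unions of caps economically.* The next result is a version of the cap covering theorems of Ewald et al. (1970) and Bárány and Larman (1988). We include a proof of the form we need.

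**PROPOSITION 4.** *Let $E$ be a convex body of dimension $1\le j\le d$, normalized to have unit volume.*

(a) *Any finite family of caps of positive volume, with union $V$, has a subfamily $(\Gamma_i)$ such that $V\subset\bigcup\Gamma_i^{2d+2}$ and $\sum|\Gamma_i|\le C|V|$.*

(b) *For $0<\epsilon<1\le\lambda$, there are at most $C|E(\epsilon)|/\epsilon$ caps, each of volume at most $C\lambda^d\epsilon$, such that every cap of volume at most $\lambda\epsilon$ lies in one of them.*

PROOF. For each cap, choose a centered ellipsoid $\mathcal E$ with $z+\mathcal E\subset\Gamma\subset z+d\mathcal E$. Call $z+\mathcal E/2$ its *core*.

Suppose that the core of $\Gamma'$ meets $\Gamma=\{b\le h\}$ at $x$. Then $x+\mathcal E'/2\subset E$, so the linear part of $b$ has magnitude at most $h$ on $\mathcal E'/2$. Since $\Gamma'\subset x+(2d+1)\mathcal E'/2$, we have $\Gamma'\subset\Gamma^{2d+2}$.

Now repeatedly select a cap whose core misses all previously selected caps, until none remains. The selected cores are disjoint, and each occupies a fixed fraction of its cap. This proves (a).

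For (b), make the same selection among all caps of volume $\epsilon$. Their cores lie in $E(\epsilon)$, so it ends after at most $C|E(\epsilon)|/\epsilon$ choices. It suffices to cover a cap $\Gamma$ with $\epsilon\le|\Gamma|\le\lambda\epsilon$. Write $\Gamma=\Gamma_0^s$, with $|\Gamma_0|=\epsilon$ and $s$ minimal. A slab of relative width $1/s$ contains at most a fraction $d/s$ of a convex body, so $s\le d\lambda$. Some selected cap satisfies $\Gamma_0\subset\Gamma_i^{2d+2}$. Because $\Gamma$ lies in a dilation of $\Gamma_0$ by $s$ about a point of $\Gamma_0$, it follows that $\Gamma\subset\Gamma_i^{(2d+2)d\lambda}$. Apply (17). □

If a finite union $V$ of caps is covered by caps $\Gamma_i$, then the sets $\Gamma_i\setminus\bigcup_{l<i}\Gamma_l$ are convex. Hence (5) gives
$$D_E(V)\le2\sum_iD_E(\Gamma_i). \tag{18}$$
Put $k_0=L^{1+(d+2)^2}$. Call a cap *large* if its $\mu_E$-measure is at least $k_0$, and *small* otherwise. On the event (7), Proposition 4(a), (17), and (18) show that
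$$D_E(V)\le CL^{-d-2}\mu_E(V) \tag{19}$$
for every finite union $V$ of large caps.

*Step 7. Prove Theorem 1(b) by sampling the faces of the base hull.* Apply Proposition 4(b) to $K$, with volume parameter $1/n$ and $\lambda=Lk_0$. This produces at most $CN_n$ caps $\Gamma_i$, each with $nP(\Gamma_i)\le Ck_1$, where $k_1=(Lk_0)^d$.

The proper faces of the base hull are almost surely simplices. For each such face $F$, put $\mathcal I(F)=\{i:F\subset\Gamma_i\}$, and draw
$$n_F=\lceil k_1^{d+2}\rceil\,|\mathcal I(F)|$$
uniform points from $F$. This leaves the hull unchanged.

Work on the event (7) for the base sample. Each $\Gamma_i$ contains at most $Ck_1$ base points, and hence at most $Ck_1^d$ faces. The number of added points is therefore at most $Ck_1^{2d+2}N_n$. For a suitable $p=p(d)$ and large $n$, this is at most $N_nL^p$, which is $o(n)$ by (2). (Whenever this budget would be exceeded, add nothing.)

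Every proper face lies in a cap with no base point in its interior. This cap has volume at most $CL/n$, so $\mathcal I(F)\ne\emptyset$. If $E\supseteq F$, then $\mathcal I(E)\subset\mathcal I(F)$. Thus at most $Ck_1^d|\mathcal I(F)|$ proper faces contain $F$. There are at most $n$ proper faces in all, so with high probability (7) holds for the samples on all of them.

Fix a large integer $J$. Take as test points all points of proper faces whose barycentric coordinates are multiples of $1/J$. Every boundary point is a convex combination of test points within distance $C/J$, so this choice is valid.

Let $a$ be a test point in the relative interior of $F$, and take $\mu=nP|_S+\sum_{E\supseteq F}\mu_E$, summing over proper faces of $\mathcal H$. Then (14) holds with $c$ depending only on $J$ and $d$. The half-spaces defining an $a$-set $V$ cut caps from $K$ and from each $E$. A union of caps has convex complement, so by (5) we may bound the contributions of large and small caps to $D(V)$ separately.

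*Large caps.* On a face $E$, use (19). If $E$ is a vertex, the same bound follows directly from (7). For the union $V'$ of the large caps of $K$, note that $V'\setminus\mathcal H$ contains no base point. By (5) and (19), it has at most half the $nP$-measure of $V'$ for large $n$. So $nP(V')\le2\mu(V)$. Altogether, large caps contribute at most $CL^{-d-2}\mu(V)$.

*Small caps of $K$.* Such a cap $\Gamma$ contains $a$, whose barycentric coordinates in $F$ are at least $1/J$. Hence $F\subset\Gamma^J$. By (17), $|\Gamma^J|\le Lk_0/n$ for large $n$, so $\Gamma\subset\Gamma_i$ for some $i\in\mathcal I(F)$. By (18), these caps contribute at most $Ck_1|\mathcal I(F)|$.

*Small caps of a face $E$.* Apply Proposition 4(b) with volume parameter $k_0/n_E$ and $\lambda=1$. Since $E$ is a simplex, the polytope case of (2) shows that at most $CL^d$ caps, each of mass at most $Ck_0$, cover all its small caps. By (18), they contribute at most $Ck_1$.

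Proposition 3(b) therefore applies with $\Lambda=Ck_1^{d+1}|\mathcal I(F)|$. Together with (14), it gives
$$k_1^{d+2}|\mathcal I(F)|\le CL^{d+1}k_1^{d+1}|\mathcal I(F)|,$$
which is false for large $n$. □

*Step 8. Prove necessity.* In this step, $\|e\|$ denotes the maximum of $|e|$ over the design points.

We begin with a counting fact. Let $R\subset K$ satisfy $n|R|\ge c$. To each $x\in R$ assign, measurably, a set $\Gamma_x\subset K$ of volume at most $C/n$. Call a base index $i$ *selected* if $X_i\in R$, $\nu_i>c_0$, and $\Gamma_{X_i}$ contains no other base point. The number $T$ of selected indices satisfies $\mathbb ET\ge cn|R|$. It is at most the number of base points in $R$, so $\mathbb ET^2\le C(n|R|)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(T\ge cn|R|)\ge c. \tag{20}$$

PROOF OF THEOREM 1(a). Take $R=K(1/n)$. For $x\in R$, choose an affine $b_x$ with $\min_Kb_x=0$ such that the cap $\{b_x\le1\}$ contains $x$ and has volume $1/n$. Let $\Gamma_x=K\cap\{b_x\le2\}$, which has volume at most $2^d/n$. Put
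$$h=\max\Big(0,\ \max_{i\text{ selected}}(1-b_{X_i}/2)\Big).$$
Then $h$ is convex and $0\le h\le1$ on $K$. It is at least $1/2$ at selected points and vanishes at the other base points. If $\|e\|\le c_0/2$, then (4) with $G=\hat g_n+h$ gives
$$c_0T/4\le m_n\|e\|+\Big|\sum_{i>n}h(X_i)\nu_i\Big|.$$
The last sum is $O_P(\sqrt{m_n})$, because $h$ depends only on the base data. Suppose that $\|e\|\to0$ in probability and that $m_n\le CN_n$ along a subsequence. Since $N_n\to\infty$, the right side is $o_P(N_n)$. This contradicts (20). □

PROOF OF THEOREM 2(b). Let $a$ be a knot in the relative interior of $F$, and put $s=d-\dim F$. Suppose that $\|e\|\to0$ in probability, while $n_F\le CL^{s-1}$ along a subsequence.

Choose a small open ball $\mathbb B$ about $a$ that meets no face other than those containing $F$. By extremality, $(a,f(a))$ lies outside the closed convex hull of the epigraph of $f$ over $K\setminus\mathbb B$. Separation yields an affine $\ell$ and an $\eta>0$ such that
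$$\ell-f\ge3\eta\ \text{ near }a,\qquad\ell-f\le-\eta\ \text{ on }K\setminus\mathbb B.$$

Choose a chain of faces $F=F_0\subset\dots\subset F_s=K$ of consecutive dimensions. For $1\le i\le s$, choose $a+u_i$ in the relative interior of $F_i$. Choose also an affine $y_i\ge0$ on $K$ whose zero set in $K$ is $F_{i-1}$. The matrix $(y_i(a+u_l))$ is triangular with positive diagonal, so the $y_i$ are coordinates transversal to $F$.

Fix $\theta'\in(\theta,1/d)$ and a small $\rho>0$. Let $R$ consist of the points $x=a+z+\sum t_iu_i$ with
$$z\parallel F,\quad|z|\le\rho,\quad n^{-\theta'}\ge t_1\ge\dots\ge t_s>0,\quad\prod t_i\le1/n.$$
For large $n$, we have $R\subset K$ and $\ell-f\ge3\eta$ on $R$. Direct integration gives
$$n|R|\ge c(\log n^{1-s\theta'})^{s-1}\ge cL^{s-1}.$$
For $x\in R$ we have $y_i(x)\le Ct_i$. Hence $b_x=c\sum_iy_i/t_i$ satisfies $b_x(x)\le1$ for a suitable fixed $c$. Let
$$\Gamma_x=K\cap\{b_x\le1+\max_K(\ell-f)/\eta\}.$$
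On $\Gamma_x$, we have $0\le y_i\le Ct_i$. Thus $|\Gamma_x|\le C/n$, and $\Gamma_x$ lies within $Cn^{-\theta'}$ of the affine hull of $F$. With probability $1-O(n^{\theta-\theta'})$, no point drawn from a face strictly between $F$ and $K$ is that close.

Work on this event, and suppose that $T\ge1$ and $\|e\|\le\min(\eta,c_0/2)$. Define
$$G=\max\Big(\hat g_n,\ \max_{i\text{ selected}}(\ell-\eta b_{X_i})\Big),\qquad\phi=G-\hat g_n.$$
At a design point, $\phi$ can be positive only within $\mathbb B\cap\Gamma_{X_i}$ for a selected $i$. It therefore vanishes at all design points except the selected points and those drawn from $F$. At selected points, $\phi\ge\eta$. At points drawn from $F$, it differs by at most $\|e\|$ from the deterministic function $\phi_0=(\ell-f)_+$. Writing $\sum_F$ for the sum over the latter points, we obtain from (4) that
$$\eta c_0T/2\le-\sum\nolimits_F\phi_0(X_i)\nu_i+\|e\|\sum\nolimits_F(|\nu_i|+C).$$
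The last term is $o_P(L^{s-1})$. If $s\ge2$, the first term on the right is $O_P(\sqrt{n_F})=o_P(L^{s-1})$. If $s=1$, then $n_F$ is bounded, and that term is nonpositive with probability at least $c_0^{n_F}$, independently of $T$. Either case contradicts (20). □

PROOF OF NECESSITY IN THEOREM 3. Raising the fitted value at a vertex $b$ of $\mathcal H$ preserves convexity. Hence (4) gives $e(b)\ge\bar\nu_b$, where $\bar\nu_b$ is the mean noise of all observations at $b$.

A smooth body has $M\ge cn^{(d-1)/(d+1)}$ disjoint caps of volume of order $1/n$: take depth $n^{-2/(d+1)}$ and normals separated by $Cn^{-1/(d+1)}$. Each contains a base point with probability bounded away from zero. So, with probability at least $c$, at least $cM$ of them do. Each occupied cap contains a vertex of $\mathcal H$.

If the condition in (a) or (b) fails along a subsequence, then on this event at least $cM$ vertices carry at most $CL$ observations each. Condition on the design, and consider such a vertex, with $r$ observations.

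Put $k=\lceil\tau L\rceil$, where $\tau>0$ is so small that $c_0^k/2\ge n^{-1/4}$ for large $n$. With probability at least $c_0^k$, the first $\min(r,k)$ noises all exceed $c_0$. By Chebyshev's inequality, the remaining ones, if any, sum to at least $-c_0k/2$ with probability at least $1/2$. Thus
$$\mathbb P(\bar\nu_b\ge\epsilon_0\mid\text{design})\ge n^{-1/4}$$
for a fixed $\epsilon_0>0$. These events are conditionally independent, and $M\ge cn^{1/3}$. Therefore $\mathbb P(\|e\|\ge\epsilon_0)$ is bounded away from zero along the subsequence. □

## 4. Extensions

*Extension 1: Weighted least squares.* The threshold on a polytope is caused by bias, so weights can take the place of most of the added observations. On a smooth body they cannot.

**THEOREM 4.** *Assume* A1–A3. *On a polytope, draw $r_n\to\infty$ uniform points from each proper face, and give them weight $w_n$ in the sum of squares. If $w_nr_n=O(n)$ and $w_nr_n/(\log n)^{d-1}\to\infty$, the estimator is uniformly consistent. On a smooth body, the condition in Theorem* 3(b) *remains necessary for any positive weight function of location chosen without using the responses.*

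PROOF. On each proper face, multiply $\mu_n$, $\xi$, and $\mu_E$ by $w_n$. Inequality (4) holds with weights, and Proposition 3 is unchanged. In Step 2, each face contributes at most $w_no_P(r_n)=o_P(n)$. In Step 4, (14) becomes $\mu(V)\ge cw_nr_n$, while (16) gives
$$\mathbb E\Lambda\le C\big(L^{d-1}+w_n(1+\log r_n)^{d-1}\big)=o(w_nr_n).$$
This proves the first assertion. For the second, observations at one location share a weight, so the inequality $e(b)\ge\bar\nu_b$ of Step 8 still holds. □

*Extension 2: Convex and nondecreasing functions.* Let $K=[0,1]^d$, and suppose that $f$ is also nondecreasing in each coordinate. Fit over convex nondecreasing functions, and let $\hat g_n$ be the largest such function with the fitted values. Only the faces containing $(1,\dots,1)$ now need to be sampled.

**THEOREM 5.** *Assume* A1–A3. *For each nonempty $I\subset\{1,\dots,d\}$, draw $n_I=O(n)$ uniform points from $\{x\in K:x_i=1\text{ for }i\in I\}$. If $n_I/(\log n)^{|I|-1}\to\infty$ for every $I$, then $\sup_K|\hat g_n-f|\to0$ in probability.*

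PROOF. On $K$, the estimator is a maximum of finitely many nondecreasing affine functions, and it is largest at $(1,\dots,1)$. Inequality (4) holds for convex nondecreasing $G$, so Step 2 applies with $K$ in place of $\mathcal H$.

In Proposition 3, the bound $\Theta$ now requires $e\le\Delta$ only at $(1,\dots,1)$. Define $G_t$ using nondecreasing affine functions, and form $S$ by deleting only the facets $\{x_i=1\}$ that miss $a$. The proof goes through because $\ell-M(1-x_i)$ is nondecreasing whenever $\ell$ is.

Step 4 then applies to the points of $\{1/J,\dots,1\}^d$ that have a coordinate equal to $1$. The other points of this grid are interior, and are covered by Proposition 2. Every $x\in K$ lies below a grid point within distance $\sqrt d/J$. Monotonicity and uniform continuity give $\sup_Ke\le o_P(1)$ upon letting $J\to\infty$. Proposition 2 supplies the lower bound. □
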